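# Whole-Sequence Convergence and Sharp Rates for a Penalty Function Method with a Generic Affine Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study problems with continuous data on a compact subset of $\mathbb R^n$ for which an exact penalty parameter exists. Burachik and Kaya proved that, as the parameter increases to the penalty threshold, the penalty minimizers accumulate only at solutions if and only if the dual function is differentiable at the threshold. Even then the minimizers may diverge, and may approach the solution set arbitrarily slowly. We add a term $\langle a,x\rangle$ to the penalty parameter, which leaves the constrained problem unchanged. For almost every $a$, the whole sequence then converges with error $O(t^{1/2})$, where $t$ is the distance from the parameter to the new threshold. The limit is a solution exactly when the new dual function is differentiable at that threshold. In this case, every exponent below $1/(1+s)$ is valid if the solution set has packing dimension $s<1$. For subanalytic data and almost every $a$, exact minimizers have error $O(t)$. None of the exponents $1/2$, $1/(1+s)$ and $1$ can be exceeded in general. If some solution has local threshold greater than $-\infty$, a further, problem-dependent term secures differentiability for all $a$ in a prescribed cube.

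**Key words:** Penalty function method, least exact penalty parameter, duality, primal convergence, rate of convergence, nonsmooth optimization, nonconvex optimization.

**Mathematical Subject Classification:** 49M30; 49M29; 90C26; 90C30; 90C31.

## 1 Introduction

Penalty methods approach the minimization of $f_0$ subject to $f^+=0$, where $f^+\ge0$ measures infeasibility, through the functions $f_0+d\,f^+$. The parameter $d$ is *exact* if the minimizers of this function are the solutions of the constrained problem. The infimum of the exact parameters is the *penalty threshold*. Large parameters tend to produce ill-conditioned subproblems, so one would like to recover a solution from parameters that stay below the threshold.

Burachik and Kaya [6, Theorem 4] determined when this is possible for continuous data on a compact set. Let $d_k$ increase to a finite threshold, and let $x_k$ minimize $f_0+d_kf^+$. They showed that the accumulation points of all such sequences are solutions if and only if the dual function is differentiable at the threshold, and that this happens if and only if the threshold is itself exact.

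The equivalence was extended to augmented Lagrangians with multipliers in [3, 5]. Step-size rules that yield optimal accumulation points without differentiability, but do not keep the parameter below the threshold, appear in [4]. General convergence theories for primal-dual methods are developed in [10, 11], and an optimal control problem is analysed completely in [7]. For general nonconvex problems, the primal conclusions of these works concern accumulation points. Convergence of entire penalty trajectories is known for linear and certain convex programs; see [2].

It is natural to ask whether $\{x_k\}$ itself converges, and how fast. For the function $f_0+d\,f^+$, neither convergence nor any rate can be guaranteed, even under differentiability (Example 1). The main aim of this paper is to obtain both, without any convexity, smoothness, uniqueness or growth assumption. We use the penalty function

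$$f_0(x)+\big(d+\langle a,x\rangle\big)f^+(x),$$

where $a\in\mathbb R^n$ is fixed in advance and may be arbitrarily small. The added term vanishes on the feasible set, so the problem being solved is the same. Assume that an exact parameter exists, and let $t_k>0$ be the distance from $d_k$ to the threshold of this function. We prove the following for almost every $a$.

- The whole sequence converges, with error $O(t_k^{1/2})$. Its limit is a solution if and only if the dual function is differentiable at the threshold. For random $a$ we give a constant that does not depend on $f_0$ or $f^+$.
- Under differentiability, the error is $O(t_k^\alpha)$ for all $\alpha<1/(1+s)$ if the solution set has packing dimension $s<1$. It is $O(t_k)$ if the solution set is countable.
- For subanalytic data, the error is $O(t_k)$ whatever the solution set.

The first two statements do not require exact minimization: it suffices that the penalty value at $x_k$ lies below the optimal value of the problem. The third concerns exact minimizers. Examples show that the exponents are sharp, and that $1/2$ is sharp even for $C^\infty$ data. To the best of our knowledge, no earlier result gives convergence of the whole sequence, or a rate, in this generality.

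A second aim is to weaken the differentiability hypothesis. Suppose only that some solution fails to be a local minimizer of $f_0+d\,f^+$ for some real $d$. We show that adding a suitable problem-dependent function of $f^+$ to the parameter then makes the hypothesis hold for all $a$ in a given cube.

Several of our tools are classical. The relation between a ratio and a parametric problem is that of Dinkelbach [8]. The duality between smoothness of a conjugate function and growth at a minimizer goes back to Asplund and Rockafellar [1]. Uniqueness and quadratic growth under almost every linear perturbation of an objective are well known; see [13, 14]. Perturbing the objective, however, changes the solutions. Our starting point is that the *threshold* is a conjugate function of $a$, so that arguments of this kind apply while the problem stays fixed.

Section 2 fixes the notation and quotes the results we need. Section 3 describes the primal limits for every $a$. The rates are proved in Section 4, and Section 5 deals with the differentiability hypothesis. In Section 6 we apply the results to the update rule of [6]. Section 7 contains the examples, and Section 8 concludes the paper.

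## 2 Preliminaries

Let $X\subset\mathbb R^n$ be compact, and let $f_0:X\to\mathbb R$ and $f^+:X\to\mathbb R_+$ be continuous. Consider

$$(P)\qquad \text{minimize } f_0(x)\ \text{ subject to }\ x\in X,\ \ f^+(x)=0 .$$

We assume that $(P)$ is feasible and that the set $Y:=\{x\in X: f^+(x)>0\}$ is nonempty. We write $S(P)$ for the solution set and $\overline M$ for the optimal value. The norm $\|\cdot\|$ is the maximum norm, $D$ is the diameter of $X$ in this norm, and $Q_\rho:=[-\rho,\rho]^n$. "Almost every" refers to Lebesgue measure.

For $a\in\mathbb R^n$ and $d\in\mathbb R$, define

$$L_a(x,d):=f_0(x)+\big(d+\langle a,x\rangle\big)f^+(x),\tag{1}$$

$$H_a(d):=\min_{x\in X}L_a(x,d),\qquad X_a(d):=\operatorname*{Argmin}_{x\in X}L_a(x,d).\tag{2}$$

The *dual function* $H_a$ is concave and finite, hence continuous. We call $d$ an *exact penalty parameter* (EPP) for $L_a$ if $X_a(d)=S(P)$. Set

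$$r(x):=\frac{\overline M-f_0(x)}{f^+(x)}\quad(x\in Y),\qquad \overline d(a):=\sup_{x\in Y}\,\big[r(x)-\langle a,x\rangle\big].\tag{3}$$

At feasible points we have $L_a=f_0\ge\overline M$, while

$$L_a(x,d)-\overline M=f^+(x)\,\big[d-r(x)+\langle a,x\rangle\big]\qquad(x\in Y).\tag{4}$$

It follows that every $d>\overline d(a)$ is an EPP and that $H_a(d)=\overline M$ for $d\ge\overline d(a)$. For $d<\overline d(a)$ we have $H_a(d)<\overline M$ and $X_a(d)\subset Y$. Thus $\overline d(a)$ is the penalty threshold of $L_a$, and $\overline d(0)$ is the number $\overline d_{\min}$ of [6].

**Standing assumption.** An EPP exists for $L_0$; that is, $\overline d(0)<+\infty$.

Since $X$ is bounded, $\overline d$ is then a finite, convex and Lipschitz function on $\mathbb R^n$. Note that $L_a$ is the ordinary penalty function for the objective $f_0+\langle a,\cdot\rangle f^+$. The main theorem of [6] therefore applies for each $a$.

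**Theorem 1** ([6, Theorem 4]) *For every $a$, the following statements are equivalent.*

*(a) $H_a$ is differentiable at $\overline d(a)$.*

*(b) $\overline d(a)$ is an EPP for $L_a$.*

*(c) Whenever $d_k\uparrow\overline d(a)$ and $x_k\in X_a(d_k)$, all accumulation points of $\{x_k\}$ lie in $S(P)$.*

The *packing dimension* of a set is the infimum of those $\sigma$ for which the set is a countable union of bounded sets of upper box dimension less than $\sigma$; see [15, Chapter 3].

We say that the *data are subanalytic* if $X$ and the graphs of $f_0$ and $f^+$ are subanalytic sets. This covers semialgebraic data. It also covers analytic objectives and constraints on a box, with $f^+$ the largest constraint violation. Being compact, these sets are globally subanalytic. Hence so is every function obtained from them by arithmetic operations, suprema and upper limits [12]. We need the Puiseux theorem with parameters.

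**Theorem 2** (Pawłucki [16]; see also [18, Section 1.8]) *Let $\Gamma:\mathbb R^n\times[0,\infty)\to\mathbb R$ be continuous and globally subanalytic. There are an integer $p\ge1$ and a closed null set $N\subset\mathbb R^n$ with the following property. For each $a_0\notin N$, there is a real analytic function on a neighbourhood of $(a_0,0)$ that agrees with $\Gamma(a,\tau^p)$ for $\tau\ge0$.*

## 3 Exact Penalty Parameters and Primal Limits

Extend $r$ to $X$ by

$$\overline r(y):=\limsup_{x\to y,\ x\in Y}r(x),$$

where $x=y$ is allowed, and $\overline r(y):=-\infty$ if $y$ is not in the closure of $Y$. This function is upper semicontinuous. It equals $r$ on $Y$, and it equals $-\infty$ at feasible points that are not optimal.

For $y\in S(P)$, identity (4) shows that $\overline r(y)$ is the infimum of those $d$ for which $y$ is a local minimizer of $L_0(\cdot,d)$; compare [9, Theorem 2.3]. We call it the *local threshold* at $y$. Define

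$$K(a):=\operatorname*{Argmax}_{x\in X}\,\big[\overline r(x)-\langle a,x\rangle\big].$$

The maximum equals $\overline d(a)$, and $K(a)$ is a nonempty compact subset of $Y\cup S(P)$. For $t>0$, let

$$W_a(t):=\{x\in X: L_a(x,\overline d(a)-t)<\overline M\}=\{x\in Y: r(x)-\langle a,x\rangle>\overline d(a)-t\}.\tag{5}$$

A sequence $\{x_k\}$ is *admissible* for $a$ if $x_k\in W_a(t_k)$ for some positive numbers $t_k\to0$. Since $X_a(\overline d(a)-t)\subset W_a(t)$, the sequences of Theorem 1(c) with $d_k<\overline d(a)$ are admissible.

The next result holds for every $a$, including $a=0$. It shows that differentiability of $H_a$ decides whether the limits are optimal, while differentiability of $\overline d$ decides whether there is only one limit.

**Theorem 3** *Let $a\in\mathbb R^n$.*

*(i) The accumulation points of admissible sequences are exactly the points of $K(a)$.*

*(ii) The statements of Theorem 1 hold if and only if $K(a)\subset S(P)$.*

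*(iii) Every admissible sequence converges if and only if $\overline d$ is differentiable at $a$. In this case $K(a)=\{z(a)\}$, where $z(a):=-\nabla\overline d(a)$.*

*Proof.* (i) By (5) and upper semicontinuity, accumulation points of admissible sequences lie in $K(a)$. Conversely, given $y\in K(a)$, choose $x_k\in Y$ with $x_k\to y$ and $r(x_k)\to\overline r(y)$. This sequence is admissible, with $t_k=\overline d(a)-r(x_k)+\langle a,x_k\rangle+1/k$.

(ii) By (4), $X_a(\overline d(a))=S(P)\cup(K(a)\cap Y)$. So Theorem 1(b) holds exactly when $K(a)\cap Y=\emptyset$.

(iii) Interlacing two admissible sequences gives an admissible sequence. By (i) and compactness, all admissible sequences therefore converge if and only if $K(a)$ is a singleton. For $y\in K(a)$ and $y_h\in K(a+h)$ we have

$$-\langle h,y\rangle\le\overline d(a+h)-\overline d(a)\le-\langle h,y_h\rangle.\tag{6}$$

The first inequality says that $-y\in\partial\overline d(a)$, so differentiability gives $K(a)=\{z(a)\}$. Conversely, suppose $K(a)=\{y\}$. Upper semicontinuity of $\overline r$ and continuity of $\overline d$ give $y_h\to y$ as $h\to0$. Then (6) shows that $\overline d$ is differentiable at $a$. $\square$

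**Remark 1** For $a=0$, parts (i) and (ii) sharpen Theorem 1(c): only solutions whose local threshold equals $\overline d_{\min}$ can be approached from below.

Let $\Omega$ be the set of points at which $\overline d$ is differentiable. It is a Borel set of full measure, and $z$ is continuous on it [17, Theorem 25.5]. With $e_i$ the $i$th unit vector, define for $a\in\Omega$

$$\Delta_{a,i}(\tau):=\overline d(a+\tau e_i)-\overline d(a)+\tau z_i(a)\ \ge0 .$$

**Lemma 1** *If $a\in\Omega$, $x\in W_a(t)$ and $\tau>0$, then for each $i$,*

$$|x_i-z_i(a)|\le\frac{t+\max\{\Delta_{a,i}(\tau),\Delta_{a,i}(-\tau)\}}{\tau}.\tag{7}$$

*Proof.* By (3) and (5),

$$\overline d(a\pm\tau e_i)\ge r(x)-\langle a,x\rangle\mp\tau x_i>\overline d(a)-t\mp\tau x_i .$$

Hence $\pm\tau\,(z_i(a)-x_i)<t+\Delta_{a,i}(\pm\tau)$. $\square$

## 4 Rates of Convergence

Lemma 1 reduces the question of rates to one about convex functions of a single variable. Part (i) of the next lemma is the Hardy–Littlewood maximal inequality on the line.

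**Lemma 2** *Let $g:\mathbb R\to\mathbb R$ be convex, and suppose that its right derivative $g'$ takes values in an interval of length $D$. Put $\Delta_b(\tau):=g(b+\tau)-g(b)-\tau g'(b)$.*

*(i) Let $\Lambda>0$. For all $b$ outside a set of measure at most $2D/\Lambda$, we have $\Delta_b(\tau)\le\Lambda\tau^2/2$ for every $\tau$.*

*(ii) Let $E\subset\mathbb R$ be bounded, with upper box dimension less than $\sigma$. For almost every $b$ with $g'(b)\in E$, we have $\Delta_b(\tau)=O(|\tau|^{1+1/\sigma})$ as $\tau\to0$.*

*(iii) Let $E\subset\mathbb R$ be countable. For almost every $b$ with $g'(b)\in E$, the function $\Delta_b$ vanishes near $0$.*

*Proof.* We use throughout that $\Delta_b(\tau)=\int_0^\tau[g'(b+u)-g'(b)]\,du$.

(i) Let $\nu$ be the Stieltjes measure of $g'$, so that $\nu(\mathbb R)\le D$. Let $B$ be the union of all bounded open intervals $I$ with $\nu(I)>\Lambda|I|$. A compact subset of $B$ is covered by finitely many such intervals. In a minimal subcover no point belongs to more than two of them, so their total length is at most $2D/\Lambda$. Hence $|B|\le2D/\Lambda$.

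If $b\notin B$, every bounded open interval $I$ containing $b$ satisfies $\nu(I)\le\Lambda|I|$. Therefore $|g'(b+u)-g'(b)|\le\Lambda|u|$ for all $u$, and the claim follows by integration.

(ii) There are $\sigma'<\sigma$ and $C$ such that, for each $j\ge1$, the set $E$ meets at most $C2^{j\sigma'}$ of the intervals $[l2^{-j},(l+1)2^{-j})$, $l\in\mathbb Z$. Since $g'$ is monotone, the preimages of these intervals under $g'$ are intervals. Let $B_j$ be the set of points within distance $2^{-j\sigma}$ of a finite endpoint of one of these preimages. Then

$$|B_j|\le4C\,2^{-j(\sigma-\sigma')} .$$

By the Borel–Cantelli lemma, almost every $b$ lies in only finitely many $B_j$.

Take such a $b$ with $g'(b)\in E$. For all large $j$, the interval $[b-2^{-j\sigma},b+2^{-j\sigma}]$ lies in the preimage that contains $b$. Thus $|g'(b+u)-g'(b)|\le2^{-j}$ whenever $|u|\le2^{-j\sigma}$. It follows that $|g'(b+u)-g'(b)|\le2|u|^{1/\sigma}$ for small $u$, and we integrate.

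(iii) The sets $\{b:g'(b)=e\}$, $e\in E$, form a countable family of intervals. Discard their endpoints. At each remaining point, $g'$ is locally constant. $\square$

We can now prove our main result.

**Theorem 4** *For almost every $a\in\mathbb R^n$, the function $\overline d$ is differentiable at $a$ and the following assertions hold.*

*(i) There is a constant $C_a$ such that*

$$\|x-z(a)\|\le C_a\,t^{1/2}\qquad\text{for all } t>0 \text{ and } x\in W_a(t).\tag{8}$$

*(ii) The following statements are equivalent.*

- *(a) $H_a$ is differentiable at $\overline d(a)$.*
- *(b) $\overline d(a)$ is an EPP for $L_a$.*
- *(c) $z(a)\in S(P)$.*
- *(d) There is $\overline x\in S(P)$ such that $\|x_k-\overline x\|=O\big((\overline d(a)-d_k)^{1/2}\big)$ whenever $d_k\to\overline d(a)$, $x_k\in X$ and $L_a(x_k,d_k)<\overline M$.*

*(iii) Suppose that (a) holds. If $S(P)$ has packing dimension $s<1$, then (8) holds with any exponent $\alpha\in(0,1/(1+s))$ in place of $1/2$, with a constant depending on $a$ and $\alpha$. If $S(P)$ is countable, then (8) holds with exponent $1$.*

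*Moreover, let $\rho>0$ and $0<\eta<1$. If $a$ is uniformly distributed in $Q_\rho$, then with probability at least $1-\eta$, inequality (8) holds with*

$$C_a=\Big(\frac{2nD}{\rho\,\eta}\Big)^{1/2}.\tag{9}$$

*Proof.* Fix $i$, and restrict $\overline d$ to a line parallel to $e_i$. The restriction $g$ is a supremum of affine functions with slopes $-x_i$, $x\in Y$, so Lemma 2 applies to it. At a point $a\in\Omega$ of this line, $g'=-z_i(a)$ and the remainder in Lemma 2 is $\Delta_{a,i}$.

The function $\Delta_{a,i}(\tau)$ is continuous on $\Omega\times\mathbb R$. The exceptional sets below are therefore Borel, and Fubini's theorem applies to them.

Let $B_i$ be the set of $a\in\Omega$ such that $\Delta_{a,i}(\tau)>\Lambda\tau^2/2$ for some $\tau$. By Lemma 2(i), it meets each line parallel to $e_i$ in measure at most $2D/\Lambda$. So it occupies a fraction at most $D/(\rho\Lambda)$ of $Q_\rho$. Choose $\Lambda=nD/(\rho\eta)$. With probability at least $1-\eta$, the point $a$ lies in $\Omega$ and in none of $B_1,\dots,B_n$. For such $a$, inequality (7) with $\tau=(2t/\Lambda)^{1/2}$ gives

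$$\|x-z(a)\|\le\frac t\tau+\frac{\Lambda\tau}2=(2\Lambda t)^{1/2}.$$

This proves (9). Since $\eta$ and $\rho$ are arbitrary, (i) holds for almost every $a$.

We turn to (ii). Statements (a), (b) and (c) are equivalent by Theorems 1 and 3. The inequality $L_a(x_k,d_k)<\overline M$ means that $t_k:=\overline d(a)-d_k>0$ and $x_k\in W_a(t_k)$. Hence (c) and (i) imply (d). Conversely, admissible sequences exist and converge to $z(a)$, so (d) implies (c).

To prove (iii), fix a rational $\sigma>s$. The image of $S(P)$ under $x\mapsto-x_i$ is a countable union of bounded sets of upper box dimension less than $\sigma$. Apply Lemma 2(ii) to each of these sets, and then use Fubini's theorem. For almost every $a\in\Omega$ with $z(a)\in S(P)$, we obtain

$$\Delta_{a,i}(\tau)=O(|\tau|^{1+1/\sigma})\quad\text{as }\tau\to0,\qquad i=1,\dots,n.$$

Taking $\tau=t^{\sigma/(1+\sigma)}$ in (7) yields $\|x-z(a)\|=O(t^{1/(1+\sigma)})$ for small $t$, uniformly in $x\in W_a(t)$. The estimate extends to all $t>0$ because $X$ is bounded. Only countably many values of $\sigma$ are involved, so the first claim follows.

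If $S(P)$ is countable, use Lemma 2(iii) instead. For almost every $a$ with $z(a)\in S(P)$, there is $\tau_0>0$ such that $\Delta_{a,i}(\pm\tau_0)=0$ for all $i$. Then (7) gives $\|x-z(a)\|\le t/\tau_0$. $\square$

**Remark 2** Theorem 4 also applies to the sharp Lagrangian with multipliers. Let $f^+=\|h\|_2$ for a continuous map $h$, fix a multiplier $u$, and replace $f_0$ by $f_0-\langle u,h\rangle$ in (1)–(5). Suppose that

$$f_0(x_k)-\langle u_k,h(x_k)\rangle+\big(c_k+\langle a,x_k\rangle\big)\|h(x_k)\|_2<\overline M .$$

By the Cauchy–Schwarz inequality, $x_k\in W_a(t_k)$ with $t_k=\overline d(a)-c_k+\|u_k-u\|_2$. The rates therefore hold when $(u_k,c_k)\to(u,\overline d(a))$. The exceptional set of vectors $a$ depends on $u$.

For subanalytic data, exact minimizers converge at a linear rate regardless of the size of $S(P)$. Write

$$V_a(t):=\overline M-H_a(\overline d(a)-t).$$

For $t>0$ and $x\in X_a(\overline d(a)-t)$, the definitions give

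$$V_a(t')\ge V_a(t)+(t'-t)f^+(x)\quad\text{for all }t',\qquad 0<V_a(t)\le t\,f^+(x).\tag{10}$$

The last inequality is the case $t'=0$ of the first.

**Theorem 5** *Suppose that the data are subanalytic. For almost every $a$, the set $X_a(\overline d(a)-t)$ consists of a single point $x_a(t)$ for all small $t>0$. Moreover, there are $w(a)\in\mathbb R^n$ and $q(a)\in(0,1]$ such that, as $t\downarrow0$,*

$$x_a(t)=z(a)+t\,w(a)+o(t),\qquad \frac{V_a(t)}{t\,f^+(x_a(t))}\to q(a).\tag{11}$$

*Proof.* For $v\ge0$, define

$$\Gamma(a,v):=\sup_{x\in Y}\Big[r(x)-\frac{v}{f^+(x)}-\langle a,x\rangle\Big],\qquad T(a,v):=\overline d(a)-\Gamma(a,v).$$

The function $\Gamma$ is finite, convex and globally subanalytic. It is Lipschitz in $a$, uniformly in $v$, and it increases to $\Gamma(a,0)=\overline d(a)$ as $v\downarrow0$. Hence it is continuous on $\mathbb R^n\times[0,\infty)$. Also $T(a,v)\ge v/\max_Xf^+>0$ for $v>0$.

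Fix $t>0$ and put $v=V_a(t)$. By (4), for $x\in Y$ the inequality $L_a(x,\overline d(a)-t)\ge\overline M-v$ can be written as

$$r(x)-\frac v{f^+(x)}-\langle a,x\rangle\le\overline d(a)-t .$$

It holds for all $x\in Y$, with equality exactly on the nonempty set $X_a(\overline d(a)-t)$. Consequently,

$$T(a,V_a(t))=t,\qquad -x\in\partial_a\Gamma(a,V_a(t))\quad\text{for all }x\in X_a(\overline d(a)-t).\tag{12}$$

Apply Theorem 2 to $\Gamma$. The complement of $N$ is covered by countably many open balls $U$ such that $\Gamma(a,\tau^p)$ extends analytically to $U\times(-\tau_U,\tau_U)$ for some $\tau_U>0$. In particular, $\overline d$ is analytic on $U$. The function $T(a,\tau^p)$ vanishes at $\tau=0$ and is positive for $\tau>0$. We can therefore write

$$T(a,\tau^p)=\tau^m\,G(a,\tau),$$

where $m\ge1$, $G$ is analytic, and $G(\cdot,0)$ is not identically zero on $U$. The zeros of $G(\cdot,0)$ form a null set. Fix $a\in U$ outside this set, so that $G(a,0)>0$.

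Let $\tau=V_a(t)^{1/p}$, which tends to $0$ with $t$. For small $t$, the function $\Gamma(\cdot,\tau^p)$ is differentiable at $a$. By (12), $X_a(\overline d(a)-t)$ then contains only the point $x_a(t)=-\nabla_a\Gamma(a,\tau^p)$, and $t=\tau^mG(a,\tau)$. Hence

$$x_a(t)-z(a)=\nabla_aT(a,\tau^p)=\tau^m\,\nabla_aG(a,\tau)=t\,\frac{\nabla_aG(a,\tau)}{G(a,\tau)} .$$

This gives the expansion in (11), with $w(a)=\nabla_aG(a,0)/G(a,0)$.

Finally, $t=\tau^mG(a,\tau)$ has positive derivative in $\tau$ for small $\tau>0$. So $V_a=\tau^p$ is a differentiable function of $t$, and (10) gives $V_a'(t)=f^+(x_a(t))$. Thus

$$\frac{V_a(t)}{t\,V_a'(t)}=\frac{\tau}{p\,t}\,\frac{dt}{d\tau}\ \longrightarrow\ \frac mp=:q(a).$$

By (10), $q(a)\le1$. $\square$

## 5 Securing Differentiability

The limit $z(a)$ is a solution only when $H_a$ is differentiable at $\overline d(a)$. This property may fail at $a=0$. It may also hold at $a=0$ and fail for some arbitrarily small $a$ (Example 2). We now show how to guarantee it on a whole cube. Let

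$$\kappa:=\max_{y\in S(P)}\overline r(y)$$

be the largest local threshold. If $H_0$ is differentiable at $\overline d(0)$, then $\kappa=\overline d(0)$ by Theorem 3(ii).

The condition $\kappa>-\infty$ is much weaker than differentiability. It holds, for instance, if $f_0$ is Lipschitz and some solution $y$ is the limit of infeasible points $x_j$ with $f^+(x_j)\ge c\|x_j-y\|$ for a constant $c>0$.

Given a continuous function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$, put

$$L_a^\omega(x,d):=f_0(x)+\big(d+\langle a,x\rangle+\omega(f^+(x))\big)f^+(x).$$

This is the function (1) for the objective $f_0+\omega(f^+)f^+$. That objective defines the same problem $(P)$ and satisfies the standing assumption, so the previous results apply to $L_a^\omega$.

**Theorem 6** *Let $\rho>0$. The following statements are equivalent.*

*(a) $\kappa>-\infty$.*

*(b) There is a function $\omega$ as above such that, for every $a\in Q_\rho$, the dual function of $L_a^\omega$ is differentiable at its threshold.*

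*If they hold, $\omega$ can be chosen with $\omega\le\overline d(0)-\kappa+(nD+1)\rho$. If in addition the data are subanalytic, one can instead take $\omega(u)=\lambda u^\theta$, for any sufficiently small rational $\theta>0$ and any sufficiently large $\lambda$.*

*Proof.* Passing to $L_a^\omega$ replaces $\overline r$ by $\overline r-\omega(f^+)$, which has the same values on $S(P)$. If $\kappa=-\infty$, the corresponding set $K(a)$ cannot meet $S(P)$. Then (b) fails by Theorem 3(ii).

Assume (a). For $u\ge0$, define

$$\gamma_a(u):=\max\{\overline r(x)-\langle a,x\rangle: x\in X,\ f^+(x)\le u\},\qquad \omega_0(u):=\max_{a\in Q_\rho}\,[\gamma_a(u)-\gamma_a(0)] .$$

Each $\gamma_a(u)$ is finite, nondecreasing in $u$ and Lipschitz in $a$. By upper semicontinuity and compactness, $\gamma_a(u)\downarrow\gamma_a(0)$ as $u\downarrow0$. Dini's theorem then gives $\omega_0(u)\downarrow0$. Comparing $\gamma_a(u)$ with the value at a solution attaining $\kappa$, we also get

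$$\omega_0\le\overline d(0)-\kappa+n\rho D .$$

Suppose that $\omega(u)>\omega_0(u)$ for all $u>0$. Then, for $a\in Q_\rho$ and $x\in Y$,

$$r(x)-\langle a,x\rangle-\omega(f^+(x))\le\gamma_a(f^+(x))-\omega(f^+(x))<\gamma_a(0).$$

The value $\gamma_a(0)$ is attained on $S(P)$. So the set $K(a)$ belonging to $L_a^\omega$ lies in $S(P)$, and Theorem 3(ii) gives (b). One such function, continuous and satisfying the stated bound, is

$$\omega(u):=\min\{u,\rho\}+\frac1u\int_u^{2u}\omega_0(u')\,du'\quad(u>0),\qquad\omega(0):=0.$$

For subanalytic data, $\omega_0$ is bounded and globally subanalytic, and it tends to $0$ at $0$. By the one-variable Puiseux expansion [18, Proposition 1.8.4], $\omega_0(u)=O(u^{\theta_0})$ as $u\downarrow0$, for some $\theta_0>0$. For $0<\theta\le\theta_0$ and large $\lambda$, we therefore have $\lambda u^\theta>\omega_0(u)$ for all $u>0$. $\square$

Combining Theorems 4, 5 and 6 gives a convergence result with no differentiability hypothesis.

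**Corollary 1** *Suppose that $\kappa>-\infty$. Fix $\rho>0$ and take $\omega$ as in Theorem 6. For almost every $a\in Q_\rho$, all admissible sequences of $L_a^\omega$ converge to one and the same solution of $(P)$, at the rates given in Theorem 4. If the data are subanalytic and $\omega(u)=\lambda u^\theta$, the exact minimizers converge to this solution with error $O(t)$.*

Under the hypothesis of [6] we have $\kappa=\overline d(0)$, so the total change in the penalty parameter can be kept of order $\rho$. Under that hypothesis one can also dispense with $\omega$, at the cost of the rate, by letting $a$ tend to zero.

**Corollary 2** *Suppose that $H_0$ is differentiable at $\overline d(0)$. For almost every $a$ there is $y\in S(P)$ such that $x_k\to y$ whenever $\epsilon_k\downarrow0$, $x_k\in W_{\epsilon_ka}(t_k)$ and $t_k/\epsilon_k\to0$.*

*Proof.* The support function of $K(0)$ is differentiable almost everywhere. So for almost every $a$, the function $\langle a,\cdot\rangle$ has a unique minimizer $y$ on $K(0)$, and $y\in S(P)$ by Theorem 3(ii). By (5) and (6),

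$$r(x_k)-\epsilon_k\langle a,x_k\rangle>\overline d(0)-\epsilon_k\langle a,y\rangle-t_k .$$

Since $r\le\overline d(0)$, this gives both $r(x_k)\to\overline d(0)$ and $\langle a,x_k\rangle<\langle a,y\rangle+t_k/\epsilon_k$. Every accumulation point thus lies in $K(0)$ and minimizes $\langle a,\cdot\rangle$ there, so it equals $y$. $\square$

## 6 Dual Penalty Update

The dual penalty update rule of [6], applied to $L_a$ with the exact optimal value, is

$$x_k\in X_a(d_k),\qquad d_{k+1}=d_k+\beta\,\frac{\overline M-H_a(d_k)}{f^+(x_k)+\varepsilon}.\tag{13}$$

It does not require knowledge of the threshold. For $\beta<1$ it generates sequences to which our results apply.

**Corollary 3** *Let $0<\beta<1$, $\varepsilon\ge0$ and $d_0<\overline d(a)$, and put $t_k:=\overline d(a)-d_k$.*

*(i) For every $a$, we have $t_k>0$ and $t_k\downarrow0$.*

*(ii) For almost every $a$, we have $\|x_k-z(a)\|=O(t_k^{1/2})$.*

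*(iii) If the data are subanalytic and $\varepsilon=0$, then for almost every $a$ we have $t_{k+1}/t_k\to1-\beta q(a)<1$, and $x_k\to z(a)$ R-linearly.*

*In the setting of Corollary 1, with $L_a^\omega$ in place of $L_a$, the limit is a solution of $(P)$ for almost every $a\in Q_\rho$.*

*Proof.* If $t_k>0$, then (10) and (13) give

$$(1-\beta)\,t_k\le t_{k+1}\le t_k-\frac{\beta\,V_a(t_k)}{\max_Xf^++\varepsilon}.$$

So $\{t_k\}$ is positive and decreasing, and $V_a(t_k)\to0$. Since $V_a$ is continuous and positive on $(0,\infty)$, we get $t_k\to0$. Part (ii) follows from Theorem 4(i).

For $\varepsilon=0$ we have

$$\frac{t_{k+1}}{t_k}=1-\beta\,\frac{V_a(t_k)}{t_k\,f^+(x_k)},$$

so (iii) follows from (11). The last assertion follows from Corollary 1. $\square$

## 7 Examples

The first example shows that Theorem 4 cannot hold for every $a$.

**Example 1** Let $X=[-1,1]\times[0,1]$ and $f^+(x)=x_2$. Let $\psi$ be continuous and strictly increasing on $[0,1]$, with $\psi(0)=0$. Set

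$$f_0(x)=\int_0^{x_2}\psi(u)\,du+e^{-1/x_2}\big(x_1-\sin(1/x_2)\big)^2,\qquad f_0(x_1,0)=0 .$$

Then $S(P)=[-1,1]\times\{0\}$, $r<0$ on $Y$, and $\overline r=0$ on $S(P)$. Hence $\overline d(0)=0$, and $H_0$ is differentiable there.

For $0<t<\psi(1)$, the only point of $X_0(-t)$ is $(\sin(1/u),u)$, where $u=\psi^{-1}(t)$. As $t\downarrow0$, these minimizers accumulate at every solution. Their distance to $S(P)$ is $\psi^{-1}(t)$, which can be made to decay as slowly as we wish.

In contrast, let $a_1\ne0$ and $a_2>0$. Then $\overline d(a)=|a_1|$ and $z(a)=(-\operatorname{sign}a_1,0)$. Every $x\in W_a(t)$ satisfies $|a_1|\,|x_1-z_1(a)|+a_2x_2<t$.

The next example shows that the exponent $1$ in Theorems 4(iii) and 5 is sharp.

**Example 2** Let $X=[0,1]$, $f^+(x)=x$ and $f_0(x)=x^{j+1}/(j+1)$, where $j\ge2$ is an integer. For $a\ge0$ we have $\overline d(a)=0$ and $K(a)=S(P)=\{0\}$. For small $t$, the minimizer of $L_a(\cdot,-t)$ solves

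$$x^j+2ax=t .$$

It equals $t^{1/j}$ when $a=0$, and $t/(2a)+o(t)$ when $a>0$. For $a<0$, the set $K(a)$ consists of an infeasible point, so $H_a$ is not differentiable at $\overline d(a)$.

The last example shows that the exponents $1/2$ and $1/(1+s)$ cannot be exceeded, even for exact minimizers.

**Example 3** Let $X=[0,1]$ and $0<s\le1$. We choose a compact nowhere dense set $E\subset X$ and a convex function $\Phi$, as specified below. Let $f^+\ge0$ be a $C^\infty$ function with zero set $E$, and let $f_0=\Phi f^+$. Then $S(P)=E$, $\overline M=0$ and $\overline r=-\Phi$ on $X$.

*Case $s=1$.* Let $E$ have positive measure, and take $\Phi(x)=x^2/2$. The data are $C^\infty$. For $a\in-E$ we have $K(a)=\{y\}$ with $y=-a\in E$.

*Case $s<1$.* Let $E$ be the symmetric Cantor set with ratio $2^{-1/s}$, which has packing dimension $s$. Its Cantor function $F$ is Hölder continuous with exponent $s$ and locally constant off $E$. Take $\Phi(x)=\int_0^xF$. For $a\in(-1,0)$ we have $K(a)=\{x:F(x)=-a\}$. Except for countably many $a$, this set is a single point $y\in E$.

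In both cases there is thus a set of values $a$ of positive measure for which $z(a)=y\in S(P)$ and

$$L_a(x,\overline d(a)-t)=f^+(x)\,[\phi(x)-t],\qquad 0\le\phi(x)\le C|x-y|^{1+s}.$$

Here $\phi(x):=\Phi(x)-\Phi(y)+a(x-y)$, and $C>0$ is a constant. We claim that for each such $a$,

$$\limsup_{t\downarrow0}\ \frac{\operatorname{dist}\big(y,\,X_a(\overline d(a)-t)\big)}{t^{1/(1+s)}}>0.\tag{14}$$

Put $\mu(\delta):=\max\{f^+(x):x\in X,\ |x-y|\le\delta\}$. Since $E$ is nowhere dense, $0<\mu(\delta)\le\ell\delta$, where $\ell$ is a Lipschitz constant of $f^+$. Let $t=2C\delta^{1+s}$ and $x\in X_a(\overline d(a)-t)$. Comparing $x$ with a point that attains $\mu(\delta)$ gives

$$t\,f^+(x)\ge f^+(x)\,[t-\phi(x)]\ge\mu(\delta)\,t/2 .$$

If (14) were false, then for all small $\delta$ some such $x$ would satisfy $|x-y|\le\delta/4$. This would give $\mu(\delta/4)\ge\mu(\delta)/2$. Iterating, we would get

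$$\ell\,4^{-j}\delta\ge\mu(4^{-j}\delta)\ge2^{-j}\mu(\delta)\qquad\text{for all }j,$$

which is impossible. This proves (14). The case $s=1$ also shows that subanalyticity in Theorem 5 cannot be replaced by infinite differentiability.

## 8 Conclusion

For continuous problems on compact sets with a finite threshold, a generic linear term in the penalty parameter turns the subsequential convergence theorem of [6] into convergence of the whole sequence, with sharp exponents. The dual function determines whether the limit solves the problem, and the gradient of the threshold with respect to $a$ identifies the limit.

The rates hold for almost every $a$, and may fail for the unmodified penalty function. The function $\omega$ of Theorem 6 depends on the problem, and the update rule (13) uses the exact optimal value. We leave open how to choose $\omega$ adaptively, and how to retain the rates when only an upper estimate of the optimal value is available.
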